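\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\rr}{\mathbb R}
\newcommand{\cala}{\mathcal A}
\newcommand{\calb}{\mathcal B}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conj*}{Conjecture}

\title{On the non-resonance condition in a\\ characterization of the exponential distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rastegar and Roitershtein characterized the exponential distribution by a functional equation with $n$ signed coefficients, under one non-resonance condition for each order $m\ge2$. We show that, for every $n\ge3$, neither the condition of order two nor that of order three can be removed. For suitable coefficients that violate only that one condition, there are non-exponential solutions with exponential tails arbitrarily close to the exponential law. For $n=3$ these two conditions suffice among laws that have all moments and are close to the exponential law in weighted total variation. Finally, for every even $n$ and suitable symmetric coefficients, the negative half of an absolutely continuous solution can be, after normalization, any density dominated by a decaying exponential, and no other.
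\end{abstract}

\section{Introduction}

This note asks how much of the hypothesis can be removed from the characterization of the exponential law in \cite{RR}. Throughout, $Z,Z_1,Z_2,\ldots$ are independent random variables with density $q(x)=e^{-x}\mathbf 1_{\{x>0\}}$, and $\mu=(\mu_1,\ldots,\mu_n)$, $n\ge2$, is a vector of distinct non-zero reals. A random variable $X$ is called a \emph{solution} if its characteristic function satisfies
\begin{equation}\label{main}
\prod_{k=1}^n\varphi(\mu_kt)=\sum_{k=1}^n\theta_k\varphi(\mu_kt),\quad t\in\rr,
\qquad\text{where}\quad \theta_k=\prod_{j\ne k}\frac{\mu_k}{\mu_k-\mu_j}.
\end{equation}
By partial fractions, $cZ$ is a solution for every $c\in\rr$. Let $h_j$ and $e_j$ denote the complete homogeneous and the elementary symmetric polynomials in $\mu$. Expanding the partial fraction identity at zero and at infinity gives
\begin{equation}\label{sums}
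\sum_k\theta_k\mu_k^j=h_j\quad(j\ge0),\qquad \sum_k\theta_k\mu_k^{-j}=0\quad(1\le j<n).
\end{equation}
Put
\[
D_m=h_m-\sum_k\mu_k^m=\sum_k(\theta_k-1)\mu_k^m,
\]
so that $D_1=0$, $D_2=e_2$ and $D_3=e_1e_2-2e_3$. We call an order $m\ge2$ \emph{resonant} if $D_m=0$.

Differentiating \eqref{main} expresses $D_mE(X^m)$ through lower moments. In this way Rastegar and Roitershtein \cite{RR} proved that \emph{if no order is resonant, then every solution with finite moments of all orders is distributed as $cZ$ for some $c\in\rr$}. Positive coefficients, which have no resonances, had been treated by Yanev \cite{Y}.

It was conjectured in \cite{RR} that the non-resonance hypothesis is superfluous for $n\ge3$. Salazar \cite[Counterexample~6.1]{S} refuted this for $n=3$ by showing that the Laplace law is a solution for $\mu=(1,2,-2/3)$. That example has mean zero, is far from every exponential law, and rests on $D_2=0$. Our first result shows that the conjecture is false for every $n\ge3$, and that excluding these three features does not repair it. We write $P_X$ for the law of $X$, and for a signed measure $\sigma$ we set
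\[
\|\sigma\|=\int(1+|x|)^3\,|\sigma|(dx).
\]

\begin{theorem}\label{one}
Let $n\ge3$ and $m\in\{2,3\}$. There is $\mu\in\rr^n$ whose only resonant order is $m$ and which has the following property. For every $\varepsilon>0$ there is a solution $X$, with a density bounded by a multiple of $e^{-|x|/2}$, such that
\[
\|P_X-P_Z\|<\varepsilon,\qquad E(X^j)=j!\ \text{ for } j<m,\qquad E(X^m)\ne m!.
\]
\end{theorem}

A resonance leaves one moment free in the recursion. The difficulty is positivity: $q$ vanishes on $(-\infty,0)$, so a perturbation of $q$ has to keep one sign on that whole half-line. For three coefficients this is a real obstruction, and the set $\{2,3\}$ in Theorem~\ref{one} cannot be enlarged.

\begin{theorem}\label{two}
Let $n=3$ and $D_2D_3\ne0$. There is $\varepsilon=\varepsilon(\mu)>0$ such that every solution $X$ with finite moments of all orders and $\|P_X-P_Z\|<\varepsilon$ is exponential.
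\end{theorem}

This covers vectors excluded in \cite{RR}. For instance, $\mu=(1,-1,a)$ has $D_2=-1$, $D_3=a$ and $D_{2j}=a^2+a^4+\cdots+a^{2j-2}-1$. Thus each even $m\ge6$ is resonant for some $a\in(0,1)$.

If the set of coefficients is symmetric about zero, then all odd orders are resonant. In this case the solutions can depend on an arbitrary function.

\begin{theorem}\label{three}
Let $n=2l$, $l\ge1$. There is $\nu_0=\nu_0(n)>0$ such that for
\[
\mu=(1,-1,\nu,-\nu,\ldots,\nu^{l-1},-\nu^{l-1}),\qquad 0<\nu<\nu_0,
\]
and for any probability density $p$ on $(-\infty,0)$, the following are equivalent.
\begin{itemize}
\item[(a)] There is an absolutely continuous solution $X$ with $P(X<0)>0$ whose conditional density given $X<0$ is $p$.
\item[(b)] There are $C,c>0$ such that $p(x)\le Ce^{-c|x|}$ almost everywhere.
\end{itemize}
\end{theorem}

No moment assumption is made in (a). For $\mu=(1,-1)$, equation \eqref{main} reads $|\varphi|^2=\re\varphi$. Its non-negative solutions were studied by Puri and Rubin \cite{PR} and described completely by Stadje \cite{St}; see also \cite{MI} for related characterizations and counterexamples. The three theorems are proved in Sections~\ref{sone}, \ref{stwo} and~\ref{sthree}, respectively.

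We do not know whether a resonance of order $m\ge4$ can by itself produce a non-exponential solution when $n\ge4$. For $n=3$ our answer is only local, and we leave the global statement open.

\begin{conj*}
If $n=3$ and $D_2D_3\ne0$, then every solution with finite moments of all orders is distributed as $cZ$ for some $c\in\rr$.
\end{conj*}

\section{Proof of Theorem~\ref{one}}\label{sone}

By the transform of a function $v$ we mean $\int e^{zx}v(x)\,dx$. For $v\in L^2$ it is taken on the imaginary axis in Plancherel's sense. The transform of $q$ is $M_0(z)=1/(1-z)$. We write $w_k=\theta_k/\mu_k$, so that $\sum_kw_k=0$.

We begin with three coefficients of the form $(r^{d_1},r^{d_2},r^{d_3})$, and let $r_0$ be the following simple zero of $D_m$:
\[
\begin{array}{c|c|c|c}
m&(d_1,d_2,d_3)&D_m&r_0\\ \hline
2&(0,2,3)&r^2(1+r+r^3)&-0.6823\ldots\\
3&(0,4,1)&r(1+r+r^3+r^4+r^5+r^7+r^8)&-0.701751\ldots
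\end{array}
\]
The resulting vector is $\mu^0=(1,a,-b)$ with $a,b\in(0,3/4)$. It has $\theta_2<0<\theta_3<1$ and $w_2,w_3<0<w_1$, and
\[
D_j=(\theta_1-1)-(1-\theta_2)a^j-(1-\theta_3)(-b)^j.
\]
If $m=2$, then $D_2=0$ forces $\theta_1>1$ and $D_j>0$ for $j\ge3$. If $m=3$, then $\theta_1=0.77\ldots$, so $D_j<0$ for even $j$. For odd $j$, the right-hand side is a sum of three real exponentials in $j$, and hence has no zeros besides $j=1,3$. In both cases $D_j\to\theta_1-1\ne0$, so
\begin{equation}\label{gap}
\inf\{|D_j|:\ j\ge2,\ j\ne m\}>0.
\end{equation}
Consequently, for $\mu=\mu^0$ the linearized equation
\begin{equation}\label{lin}
\sum_k\theta_kV(\mu_kz)=\sum_kV(\mu_kz)\prod_{j\ne k}M_0(\mu_jz)
\end{equation}
has a formal solution $V_0=z^m+O(z^{m+1})$, and every formal solution that is $O(z^m)$ is a multiple of $V_0$.

Put $\zeta=1/a-1/b-1$. If $m=2$, then $\zeta=-2$ and we set $\xi_0=2$. If $m=3$, then $\zeta=1.69849\ldots$ and we set $\xi_0=\zeta/b=2.420\ldots$\,.

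\begin{lemma}\label{signlem}
The series $V_0$ defines a meromorphic function with a simple pole at $-\xi_0$. It is the transform of a function $v_0\in L^2$ which has constant sign on $(-\infty,0)$ and is bounded away from zero on each interval $[-x_0,0)$.
\end{lemma}

\begin{proof}
For $\{i,j,k\}=\{1,2,3\}$ let $\zeta_k=1/\mu_i+1/\mu_j-1/\mu_k$. Then $\zeta_1=\zeta$ and
\[
\theta_k(1-\mu_iz)(1-\mu_jz)-1=e_3w_k(z-1/\mu_k)(z-\zeta_k).
\]
Hence the substitution $V(z)=z\gamma(z)/(1-z)^2$ turns \eqref{lin} into
\begin{equation}\label{gam}
\sum_{k=1}^3w_k(z-\zeta_k)\gamma(\mu_kz)=0.
\end{equation}
If $m=2$, then $\zeta_k=-2/\mu_k$, and $\gamma=2z/(2+z)$ solves \eqref{gam}. This gives $v_0(x)=\frac89e^{2x}$ for $x<0$.

Now let $m=3$. Put $z_i=\zeta r_0^{-i}$ and
\[
\alpha=-\frac{w_2}{w_1}=0.43705\ldots,\qquad \beta=-\frac{w_3}{w_1}=1-\alpha,\qquad
\rho=\beta(\zeta_3-\zeta)=2.73028\ldots
\]
By \eqref{sums}, $\sum_kw_k\zeta_k=0$, so $\rho$ also equals $\alpha(\zeta-\zeta_2)$. Define $R_i=0$ for $i<0$, $R_0=1$, and
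\begin{equation}\label{rec}
R_i=\beta R_{i-1}+\alpha R_{i-4}-\frac{\rho}{z_i-\zeta}(R_{i-1}-R_{i-4}),\qquad i\ge1.
\end{equation}
Then $\sum_kw_k(z_i-\zeta_k)R_{i-d_k}=0$ for all $i\ge0$. For odd $i$ let
\[
c_i=R_iz_i^2/(1-z_i)^2,\qquad B_i=c_1+c_3+\cdots+c_i.
\]
Fifteen steps of \eqref{rec} give the following values, each to within $0.001$:
{\small
\[
\begin{array}{c|rrrrrrrr}
i&1&3&5&7&9&11&13&15\\ \hline
R_{i-1}&1&-1.222&0.894&-0.469&0.159&0.009&-0.076&0.086\\
R_i&1.226&-1.192&0.962&-0.695&0.459&-0.276&0.149&-0.069\\
B_i&0.614&-0.209&0.585&-0.046&0.391&0.121&0.269&0.200
\end{array}
\]}%
For $i\ge16$ we have $|z_i-\zeta|\ge489\,b^{16-i}$, so $R_i$ is a convex combination of $R_{i-1}$ and $R_{i-4}$. Therefore $|R_i|\le0.15$ for all $i\ge12$. Let $T_i=R_i+\alpha(R_{i-1}+R_{i-2}+R_{i-3})$. Then
\begin{equation}\label{T}
|T_i-T_{i-1}|=|R_i-\beta R_{i-1}-\alpha R_{i-4}|\le0.0017\,b^{i-16},\qquad i\ge16,
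\end{equation}
and $T_i$ has a limit $T_\infty$.

Consider the meromorphic function
\[
\Gamma(z)=\sum_{i\ge0}R_i\frac{z}{z_i-z}=\Gamma_1z+\Gamma_2z^2+\cdots.
\]
The definition of $R_i$ yields
\[
\sum_kw_k(z-\zeta_k)\Gamma(\mu_kz)
=\sum_{i\ge0}\frac{z}{z_i-z}\sum_kw_k(z-\zeta_k)R_{i-d_k}=-w_1T_\infty z.
\]
The coefficient of $z^2$ on the left is $\Gamma_1-\Gamma_2\sum_kw_k\zeta_k\mu_k^2$. The last sum vanishes, because \eqref{gam} has a formal solution $z^2+O(z^3)$. So $\Gamma_1=0$, and the coefficient of $z$ then gives $T_\infty=0$. Thus $\Gamma$ is a non-zero solution of \eqref{gam}, and $z\Gamma(z)/(1-z)^2=\Gamma_2V_0(z)$ with $\Gamma_2\ne0$. In particular, $V_0$ has a simple pole at $z_1=-\xi_0$.

The resulting series for $V_0$ converges in $L^2(i\rr)$. Inverting it term by term, we find for $x>0$
\begin{equation}\label{abel}
-\Gamma_2v_0(-x)=\sum_{i\text{ odd}}c_ie^{-|z_i|x}
=\sum_{i\text{ odd}}B_i\int_{|z_i|}^{|z_{i+2}|}xe^{-tx}\,dt.
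\end{equation}
We claim that $B_i>0.09$ for all odd $i\ge9$. Put $Q_i=\alpha[(1-3\alpha)R_i+\beta R_{i-1}-2\alpha R_{i-2}]$. Comparing the coefficients of $R_i,\ldots,R_{i-4}$ shows that
\[
\beta(1+3\alpha)R_i=Q_i-Q_{i-2}+(1+\alpha)T_i-2\alpha T_{i-1}.
\]
Here $\beta(1+3\alpha)>1.3$, $Q_{15}<0$, and $|Q_i|\le4\alpha^2\cdot0.15<0.115$ for $i\ge14$. By \eqref{T} and $T_\infty=0$, we also have $\sum_{i\ge16}|T_i|\le0.0017\,b/(1-b)^2<0.014$. Hence, for odd $J\ge17$,
\[
R_{17}+R_{19}+\cdots+R_J>-(0.115+0.021)/1.3>-0.105.
\]
The differences $|c_i-R_i|\le0.3/|z_i|$ sum to less than $0.001$ over odd $i\ge17$. Together with the table, this proves the claim.

In \eqref{abel} the integrand decreases in $t$, and each interval is $b^{-2}<2.04$ times as long as the preceding one. Since $B_1+2.04B_3>0$ and $B_5+2.04B_7>0$, the first four terms have a positive sum. Therefore $-\Gamma_2v_0(-x)\ge0.09\,e^{-|z_9|x}$.
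\end{proof}

We now pass to $n$ coefficients. For a large integer $N$, let $d_k=N+k$ for $4\le k\le n$, and let $\mu_k=r^{d_k}$ for all $k$. Since $r_0$ is a simple zero, we can choose $r=r_N\to r_0$ with $D_m(\mu)=0$. (For $n=3$, simply take $r=r_0$.) As $N\to\infty$, the weights $\theta_1,\theta_2,\theta_3$ tend to those of $\mu^0$, while $\theta_k=O(|r|^{3N})$ for $k\ge4$. So $D_j(\mu)\to D_j(\mu^0)$ uniformly in $j\ge2$, and \eqref{gap} holds uniformly for large $N$.

Let $\kappa\ne0$ be a real parameter. Below, limits refer to $N\to\infty$ and $\kappa\to0$ jointly. All assertions are made for $N$ large and $|\kappa|$ small, and all bounds are uniform in these parameters. Define
\[
\Sigma=\{a^{-i}(-b)^{-j}z:\ z\in\{1,\zeta\},\ i,j\ge0\},\qquad
\Omega=\{z:\ |\re z|\le\tfrac12+|\im z|\}.
\]
The set $\Sigma$ is real, discrete and disjoint from $\Omega$. The next lemma uses Poincar\'e's classical method of solving an equation near the origin and continuing the solution by the equation itself.

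\begin{lemma}\label{merom}
There is a meromorphic function $V=z^m+O(z^{m+1})$ with real Taylor coefficients such that $M=M_0+\kappa V$ satisfies $\prod_kM(\mu_kz)=\sum_k\theta_kM(\mu_kz)$. Moreover:
\begin{itemize}
\item[(i)] $V\to V_0$ locally uniformly outside $\Sigma$.
\item[(ii)] $|V(z)|\le C(1+|z|)^{-3/4}$ on $\Omega$.
\item[(iii)] In the strip $-5/2\le\re z\le3/2$ the function $M$ has exactly two poles, $\lambda\to1$ and $-\xi\to-\xi_0$. Both are real and simple. The residue of $M$ at $\lambda$ tends to $-1$, and that of $V$ at $-\xi$ tends to the residue of $V_0$ at $-\xi_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The equation for $M$ is equivalent to
\begin{equation}\label{U}
\sum_k\theta_kV(\mu_kz)=U(z):=\sum_kV(\mu_kz)\prod_{j<k}M(\mu_jz)\prod_{j>k}M_0(\mu_jz).
\end{equation}
Subtract $\sum_kV(\mu_kz)$ from both sides, and consider series $V=z^m+\sum_{j>m}u_jz^j$ in the ball $\sum_{j>m}|u_j|\delta^{j-m}\le1$. The new left-hand side is $\sum_{j>m}D_ju_jz^j$. The new right-hand side is $O(z^{m+1})$, and on this ball both its norm and its Lipschitz constant are $O(\delta)$. By \eqref{gap}, the contraction principle gives a real solution for a fixed small $\delta$. Its coefficients are determined recursively and tend to those of $V_0$. So (i) holds in $|z|<\delta$.

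Let $L=\prod_{k\ge2}M(\mu_kz)$ and $L_0=\prod_{k\ge2}M_0(\mu_kz)$. The equation can be written in the two forms
\begin{align}
(L-\theta_1)M&=\sum_{k\ge2}\theta_kM(\mu_kz),\label{EM}\\
(\theta_1-L)V&=M_0\,\frac{L-L_0}{\kappa}-\sum_{k\ge2}\theta_kV(\mu_kz),\label{EV}
\end{align}
where $(L-L_0)/\kappa$ is a telescoping sum like the one in \eqref{U}. We have $|\mu_k|<3/4$ for $k\ge2$ and $L(0)=1\ne\theta_1$. Hence \eqref{EV} continues $V$ meromorphically to the discs of radius $(4/3)^i\delta$, one after another. The function
\[
\Delta(z)=\frac1{(1-az)(1+bz)}-\frac1{(1-a)(1+b)},
\]
which is the limit of $L_0-\theta_1$, vanishes only at $1$ and $\zeta$, and both zeros are simple. Also, $z\notin\Sigma$ implies $az,-bz\notin\Sigma$. So the same induction proves (i), together with $L-\theta_1\to\Delta$ outside $\Sigma$.

For (ii), note that $\mu_k\Omega\subset\Omega$ and that $|w_2|+|w_3|=\theta_1$ for $\mu^0$. Thus $\sum_{k\ge2}|\theta_k||\mu_k|^{-3/4}\le\eta\theta_1$ with a fixed $\eta<1$. Let $z\in\Omega$ be large. Suppose that $|V(\cdot)|\le K(1+|\cdot|)^{-3/4}$ at the points $\mu_kz$, $k\ge2$, and that $|\kappa|K\le1$. Then $|L(z)|\le C|z|^{-3/2}$ and $|(L-L_0)(z)/\kappa|\le CK$, with $C$ independent of $K$. By \eqref{EV},
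\[
(1+|z|)^{3/4}|V(z)|\le K\,\frac{\eta\theta_1+C|z|^{-1/4}}{\theta_1-C|z|^{-3/2}}\le K
\]
once $|z|\ge t_0$, where $t_0$ does not depend on $K$. By (i), some fixed $K$ works on $\Omega\cap\{|z|\le t_0\}$. Induction over discs extends the bound to all of $\Omega$.

By (i) and (ii), poles in the strip can occur only near points of $\Sigma$. The points of $\Sigma$ in the strip are $1,-2$ if $m=2$, and $1,-1/b,-\zeta/b$ if $m=3$.

Near each of $1$ and $\zeta$, the functions $M(\mu_kz)$, $k\ge2$, are holomorphic, and $L-\theta_1$ has a single simple zero by Hurwitz's theorem. By \eqref{EM}, the only possible singularity of $M$ there is a simple pole at that zero.

Now let $m=3$ and $z_*\in\{-1/b,-\zeta/b\}$, and let $z'$ be the zero of $L-\theta_1$ near $-bz_*$. After multiplication by $z-z'/\mu_3$, both $L-\theta_1$ and the right-hand side of \eqref{EM} are holomorphic near $z_*$. The first product tends to $(z-z_*)\Delta(z)$ on a small circle about $z_*$, hence also inside it. This limit has no zero there if $z_*=-1/b$, and one simple zero if $z_*=-\zeta/b$. So $M$ has no pole near $-1/b$ and at most one simple pole near $-\zeta/b$.

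Finally, the integrals of $M$ around $1$ and of $V$ around $-\xi_0$ converge to those of $M_0$ and $V_0$, which are non-zero. So both poles exist and their residues converge as stated. They are real because non-real poles come in conjugate pairs.
\end{proof}

It remains to show that $M$ is the transform of a probability density. By (ii), $V$ is the transform of a real function $v\in L^2$. Cauchy's estimate gives $V'(z)=O(|z|^{-7/4})$ as $z\to\infty$ in the strip of (iii), so
\[
v(x)=\frac1{2\pi ix}\int_{i\rr}V'(z)e^{-zx}\,dz,\qquad x\ne0.
\]
Thus $v$ is continuous away from zero, and shifting the contour to $\re z=\pm1/2$ gives $|xv(x)|\le Ce^{-|x|/2}$. Let $f=q+\kappa v$, and give $\kappa$ the sign that $v_0$ has on $(-\infty,0)$.

\medskip\noindent\emph{The tails.} Shift the contour to $\re z=-5/2$ in the formula for $v$, and to $\re z=3/2$ in the same formula for $f$. By (iii),
\[
v(x)=Ae^{\xi x}+O(e^{5x/2})\quad(x\le-1),\qquad
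f(x)=A'e^{-\lambda x}+O(e^{-3x/2})\quad(x\ge1).
\]
Here $A'\to1$, and $A$ tends to a non-zero number with the sign of $\kappa$. So there is a fixed $x_0$ such that $f(x)>0$ for $|x|\ge x_0$.

\medskip\noindent\emph{The origin.} Let $g$ and $s$ be the inverse transforms of $U$ and of $\prod_kM_0(\mu_kz)$. By (ii), both transforms are $O((1+|z|)^{-9/4})$ on $\Omega$. Hence $g$ and $s$ are $O(e^{-|x|/2})$, have uniformly bounded derivatives, and converge uniformly. The limit of $s$ is the density of $Z_1+aZ_2-bZ_3$, which is positive at zero. Put
\[
c=g(0)/s(0),\qquad y(x)=\sign(x)(v-cq)(x),\qquad G(x)=\sign(x)(g-cs)(x).
\]
Then $|G(x)|\le C\min(|x|,e^{-|x|/2})$. Inverting \eqref{U} and the identity for $M_0$ gives
\begin{equation}\label{ren}
\sum_kw_k\,y(r^{-d_k}x)=G(x),\qquad x\ne0.
\end{equation}

Let $W(u)=\sum_kw_ku^{d_k}$. Since $d_kw_k\to0$ for $k\ge4$, the polynomial
\[
\frac{W(u)}{1-u}=-\sum_{k\ge2}w_k(1+u+\cdots+u^{d_k-1})
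\]
converges in the Banach algebra of power series with summable coefficients. Its limit is $[\,|w_2|(1-u^{d_2})+|w_3|(1-u^{d_3})]/(1-u)$, with the weights of $\mu^0$. As $d_2$ and $d_3$ are coprime, the limit has no zero in $|u|\le1$, so it is invertible. Therefore $(1-u)/W(u)$ converges in the same algebra. The Taylor coefficients $\omega_i$ of $1/W$ are the partial sums of the coefficients of this series. They are thus bounded and converge uniformly in $i$.

Since $y$ decays exponentially, \eqref{ren} implies
\[
y(x)=\sum_{i\ge0}\omega_iG(r^{-i}x).
\]
The bound on $G$ shows that $y$ is uniformly bounded, and hence
\begin{equation}\label{vb}
|v(x)|\le Ce^{-|x|/2}.
\end{equation}
In particular, $f>0$ on $(0,x_0]$.

The same formula holds for the function $y_0$ built from $\mu^0$ and $v_0$. For $t\in[-x_0,-x_0/4]$ and $j\ge0$ we have
\[
y(r^jt)=\sum_{i\le j}\omega_{j-i}G(r^it),\qquad |G(r^it)|\le C(3/4)^{|i|}.
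\]
By dominated convergence, $y(r^jt)-y_0(r_0^jt)\to0$ uniformly in $j$ and $t$. Since $r^2>1/4$, the points $r^jt$ with $j$ even cover $[-x_0,0)$. On that interval $y=-v$ and $y_0=-v_0$, so Lemma~\ref{signlem} gives $f=\kappa v>0$ there.

\medskip
Thus $f$ is a probability density with moment generating function $M=M_0+\kappa z^m+O(z^{m+1})$, and it defines a solution $X$ with the required moments. By \eqref{vb}, $\|P_X-P_Z\|=O(|\kappa|)$. Fixing a large $N$ and letting $\kappa\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{two}}\label{stwo}

By the theorem of \cite{RR} quoted above, we may assume that $D_m=0$ for some $m\ge4$. Then the coefficients are not all of one sign. Equation \eqref{main} is unchanged when $\mu$ is multiplied by a non-zero constant, so we take $\mu=(1,a,-b)$ with $0<a<1$ and $b>0$. As before, $\theta_2<0<\theta_3<1$.

\begin{lemma}\label{ineq}
If $D_m=0$ for some $m\ge4$, then $\theta_3<1/2$ and $D^*:=\sum_k(\theta_k-1)|\mu_k|^3<0$.
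\end{lemma}

\begin{proof}
If $b\le1$, then $\theta_3=b^2/((1+b)(a+b))<1/2$. The function $t\mapsto\sum_k(\theta_k-1)|\mu_k|^t$ is strictly increasing, and its value at $m$ is at most $D_m=0$. So $D^*<0$.

If $b>1$, rescale to $\mu=(x,y,-1)$ with $0<y<x<1$, and let $s=x+y$. For odd $j$,
\[
D_j=(1-\theta_3)+(\theta_1-1)x^j+(\theta_2-1)y^j.
\]
These coefficients change sign once, so by Descartes' rule $j=1$ is the only zero. Hence $m$ is even. If $s\le1$, then $h_j(x,y)$ is non-increasing in $j$, and
\[
h_m(\mu)=\sum_{j=0}^m(-1)^jh_j(x,y)\le1<\sum_k\mu_k^m,
\]
contrary to $D_m=0$. So $1<s<2$ and $\theta_3=1/((1+x)(1+y))<1/2$. Finally,
\[
D_3=s-s^2+xy(1+s)\le s-\tfrac34s^2+\tfrac14s^3=1-\tfrac14(2-s)(2-s+s^2)<1,
\]
and therefore $D^*=D_3-2(1-\theta_3)<0$.
\end{proof}

Replacing $X$ by $X/E(X)$ keeps its law close to $P_Z$, so assume that $E(X)=1$ and that $\sigma=P_X-P_Z$ has norm at most one. Since $D_2D_3\ne0$, the measure $\sigma$ annihilates all polynomials of degree at most three. Write $\sigma^{[c]}$ for the image of $\sigma$ under $x\mapsto cx$, and $\pi_k$ for the law of $\sum_{j\ne k}\mu_jZ_j$. Define the bounded linear operator
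\[
\cala\sigma=\sum_k\big(\theta_k\sigma^{[\mu_k]}-\sigma^{[\mu_k]}*\pi_k\big).
\]
The norm is submultiplicative under convolution, so expanding \eqref{main} about $P_Z$ gives $\|\cala\sigma\|\le C\|\sigma\|^2$. Here and below, constants $C$ depend only on $\mu$. It is therefore enough to prove that $\|\sigma\|\le C\|\cala\sigma\|$. Let $\sigma_-$ and $\sigma_+$ be the restrictions of $\sigma$ to $(-\infty,0]$ and $(0,\infty)$, and note that $\sigma_-\ge0$.

\medskip\noindent\emph{The negative half-line.} Let $\phi(x)=\max(-x,0)^3$ and $\chi=\prod_k(1-\mu_k\frac{d}{dx})\phi$. Thus $\chi=0$ on $(0,\infty)$, and $\chi(-y)=y^3+3e_1y^2+6e_2y+6e_3$ for $y>0$. Set $\chi(0)=6e_3(1-\theta_3)$. Integration by parts gives $E(u-cu')(x+cZ)=u(x)$ for continuous piecewise polynomial $u$. Hence
\[
\int\chi\,d(\cala\sigma)=\int H\,d\sigma,\qquad
H(x)=\sum_k\big[\theta_k\chi(\mu_kx)-(\phi-\mu_k\phi')(\mu_kx)\big].
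\]
The $k$-th term of $H$ vanishes when $\mu_kx>0$. When $\mu_kx<0$ it equals
\[
\Pi_k=(\theta_k-1)\mu_k^3(y^3+6y^2+6y)+\theta_ke_3(3y^2+12y+6),\qquad y=-x,
\]
as follows from $\mu_k^3/\theta_k=2\mu_k^3-e_1\mu_k^2+e_3=\mu_k^3-e_2\mu_k+2e_3$. So $H=\Pi_3$ on $(0,\infty)$ and $H=\Pi_1+\Pi_2$ on $(-\infty,0]$. Since $\sigma$ annihilates the cubic $\Pi_3$,
\[
\int\chi\,d(\cala\sigma)=\int\big[D^*(y^3+6y^2+6y)+e_3(1-2\theta_3)(3y^2+12y+6)\big]\,\sigma_-(dx).
\]
By Lemma~\ref{ineq} and $e_3<0$, all four coefficients of the cubic in brackets are negative. As $\sigma_-\ge0$, we obtain $\|\sigma_-\|\le C\|\cala\sigma\|$. Consequently $\|\cala\sigma_+\|\le C\|\cala\sigma\|$ as well.

\medskip\noindent\emph{The positive half-line.} We use an elementary Wiener--Hopf argument. On $(-\infty,0)$, the terms $k=1,2$ of $\cala\sigma_+$ are multiples of $e^{x/b}dx$. After the change of variable $x\mapsto-x/b$ we get
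\begin{equation}\label{wh}
(\theta_3\delta_0-\pi)*\sigma_+=c_0q+\eta_0\quad\text{on }(0,\infty),
\end{equation}
where $\pi$ is the law of $-(Z_1+aZ_2)/b$. Here and below, the $c_i$ are real numbers and the $\eta_i$ are measures of norm at most $C\|\cala\sigma\|$.

The transform of $\theta_3\delta_0-\pi$ is
\[
\frac{z-1}{z+1}\cdot\frac{\theta_3(z+1)(az+a+b+ab)}{(z+b)(az+b)}.
\]
The reciprocal of the second factor is the transform of a signed measure of finite norm on $(-\infty,0]$. Convolution with such a measure preserves equalities on $(0,\infty)$, and maps $q$ to a multiple of $q$ there. Thus \eqref{wh} yields
\[
\sigma_+-2Y=c_1q+\eta_1\quad\text{on }(0,\infty),\qquad Y(x)=\int_{(x,\infty)}e^{x-t}\,\sigma(dt).
\]
Since $Y'=Y-\sigma_+$ in the sense of distributions, $Y'+Y=-c_1q-\eta_1$. Hence $Y=(c_2-c_1x)q-q*\eta_1$ on $(0,\infty)$. Together with the bound on $\sigma_-$, this gives $\sigma=(c_3+c_4x)q+\eta_2$. Finally, $\sigma$ has mass zero and mean zero, so $|c_3|+|c_4|\le C\|\eta_2\|$. Therefore $\|\sigma\|\le C\|\cala\sigma\|$. \qed

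\section{Proof of Theorem~\ref{three}}\label{sthree}

We keep the notation $\sigma^{[c]}$ and $\pi_k$, and identify measures with their densities. Let $\nu_k=\nu^{k-1}$. The weight of each of $\pm\nu_k$ is $\vartheta_k/2$, where $\vartheta_k=\prod_{j\ne k}\nu_k^2/(\nu_k^2-\nu_j^2)$. So \eqref{main} becomes
\begin{equation}\label{sym}
\prod_{k=1}^l|\varphi(\nu_kt)|^2=\sum_{k=1}^l\vartheta_k\re\varphi(\nu_kt).
\end{equation}
As $\nu\to0$ we have $\vartheta_1\to1$ and $|\vartheta_k|\sim\nu^{k(k-1)}$, so $\varepsilon_\nu:=\sum_{k\ge2}|\vartheta_k|/\nu_k\to0$. We take $\nu_0\le1/4$ so small that $|\vartheta_1-1|+\varepsilon_\nu\le1/4$ for $\nu<\nu_0$.

\medskip\noindent\emph{(b) implies (a).} Multiples of solutions are solutions, so we may assume that $p(x)\le Ce^{-4|x|}$. Let $\calb$ be the Banach space of functions $u=Aq+h$ on $(0,\infty)$ with norm $\|u\|_\calb=|A|+\esssup e^{2x}|h(x)|$. For $u\in\calb$ and $\kappa\in\rr$, put $f=u+\kappa p$. Let $F(u,\kappa)$ be the restriction to $(0,\infty)$ of the even function
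\[
f^{[\mu_1]}*\cdots*f^{[\mu_n]}-\sum_k\theta_kf^{[\mu_k]}.
\]
On the whole line, $f(x)=Ae^{-x}+O(e^{-2x})$. This form is preserved by convolution with any $w$ such that $\int(1+e^{2x})|w(x)|\,dx<\infty$. The factors $f^{[\mu_k]}$, $k\ge2$, are integrable and are $O(e^{-4x})$ for $x>0$. Hence $F$ is a continuous polynomial map from $\calb\times\rr$ to $\calb$. We have $F(q,0)=0$, and the derivative in $u$ at this point is
\[
Ju=\sum_k\big(u^{[\mu_k]}*\pi_k-\theta_ku^{[\mu_k]}\big)\Big|_{(0,\infty)}.
\]
It does not depend on $p$.

Each $u^{[\mu_k]}*\pi_k$ has the form $\Phi*w$, where $w$ collects the factors with $|\mu_j|\le\nu$ and $\Phi$ is one of $u*q^{[-1]}$, $q*u^{[-1]}$, $q*q^{[-1]}$. Since $q'=\delta_0-q$, each $\Phi$ is a multiple of $e^{-x}$ plus a locally Lipschitz function which, together with its derivative, is $O(e^{-2x})$ on $\rr$. The error in replacing $\Phi*w$ by $\Phi\int w$ is therefore controlled by $\int|x|e^{2|x|}|w|(dx)$, and has $\calb$-norm $O(\nu)\|u\|_\calb$. The terms $\theta_ku^{[\mu_k]}$ with $|\mu_k|\le\nu$ contribute $O(\varepsilon_\nu)\|u\|_\calb$. So, as $\nu\to0$, the operator $J$ tends in norm to
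\[
J_0u=\big(u*q^{[-1]}\big)\big|_{(0,\infty)}-\tfrac12u+q\int_0^\infty(e^{-x}+l-1)u(x)\,dx.
\]
Now $J_0q=(l-\frac12)q$. On the quotient $\calb/\rr q$, the operator $J_0+\frac12$ has norm at most $\int_0^\infty e^{-3x}dx=\frac13$. Hence $J_0$ is invertible, and so is $J$ for $\nu<\nu_0$ if $\nu_0$ is small enough.

The implicit function theorem gives $u_\kappa\in\calb$ with $F(u_\kappa,\kappa)=0$ and $u_\kappa\to q$ as $\kappa\to0$. Since $|u_\kappa-q|\le\|u_\kappa-q\|_\calb\,q$, the function $f=u_\kappa+\kappa p$ is non-negative for small $\kappa>0$. By evenness, its Fourier transform satisfies \eqref{main}. Its mass $I>0$ then satisfies $I^n=I$, so $I=1$. Thus $f$ is the density of the required solution.

\medskip\noindent\emph{(a) implies (b).} Let $X$ be a solution with density $f$, and let $S=\sum_k\mu_kX_k$, where the $X_k$ are independent copies of $X$.

We first show that $f$ is bounded. Let $\|\cdot\|_T$ be the norm of $L^2(e^{-t^2/T^2}dt)$. The Gaussian weight has a positive Fourier transform, so $\int\re(\varphi^2)e^{-t^2/T^2}dt\ge0$. Equivalently, $\|\varphi\|_T^2\le2\|\re\varphi\|_T^2$. Also $\|\re\varphi(\nu_k\,\cdot)\|_T\le\nu_k^{-1/2}\|\re\varphi\|_T$, so \eqref{sym} gives $\frac34\|\re\varphi\|_T\le\|\varphi^2\|_T$. Hence
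\[
\int|\varphi|^2e^{-t^2/T^2}dt\le4\int|\varphi|^4e^{-t^2/T^2}dt.
\]
By the Riemann--Lebesgue lemma, $|\varphi|^2\le1/8$ outside a compact set. Letting $T\to\infty$, we get $\varphi\in L^2$. So $S$ has a bounded density $g$.

With $\bar f=(f+f^{[-1]})/2$, equation \eqref{sym} reads
\begin{equation}\label{neu}
\vartheta_1\bar f+\sum_{k\ge2}\vartheta_k\bar f^{[\nu_k]}=g.
\end{equation}
The operator given by the sum over $k\ge2$ has norm at most $\varepsilon_\nu<\vartheta_1$, both in $L^1$ and in each norm $\esssup e^{c|x|}|\cdot|$ with $c\ge0$. Solving \eqref{neu} by a Neumann series, with $c=0$, shows that $f\le2\bar f$ is bounded.

Next let $\tau(x)=P(|X|>x)$ for $x\ge0$. By \eqref{neu}, $P(|S|>x)\le\frac54\tau(x)$. Choose $K$ with $\tau(K)\le\frac14$ and $P(|S-\mu_iX_i|\le K)\ge\frac78$ for $i=1,2$. Each of the two events $\{|X_i|>x+K,\ |S-\mu_iX_i|\le K\}$ implies $|S|>x$, so
\[
P(|S|>x)\ge\tfrac74\tau(x+K)-\tau(x+K)^2\ge\tfrac32\tau(x+K).
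\]
Therefore $\tau(x+K)\le\frac56\tau(x)$, and $\tau$ decays exponentially. Both $X_1$ and $S-X_1$ have densities bounded by $\|f\|_\infty$, so
\[
g(x)\le\|f\|_\infty\big[P(|X_1|\ge|x|/2)+P(|S-X_1|\ge|x|/2)\big]\le Ce^{-c|x|}
\]
for some $c>0$. The Neumann series for \eqref{neu} now gives a bound of the same form for $f$, and hence for $p$. \qed

\end{document}
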